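# Scheduling under Linear Constraints: An Approximation Trichotomy for Minor-Closed Classes of Constraint Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider makespan minimization on identical machines when the processing times are decision variables, subject to individual bounds and to a system of linear constraints. The number of machines is part of the input, the coefficients are arbitrary rationals, and every constraint must hold exactly. The constraint graph joins two constraints if they share a job; the individual bounds are not counted. For every minor-closed class of constraint graphs, we determine which approximation schemes exist. If the class excludes a path, there is an efficient polynomial-time approximation scheme (EPTAS). If it contains all paths but excludes a planar graph, there is a polynomial-time approximation scheme (PTAS), but no EPTAS unless FPT = W[1]. If it contains all planar graphs, there is no PTAS unless P = NP. Both lower bounds hold for transportation constraints. The main tool is a patching lemma for systems of bounded treedepth, whose constants do not depend on the coefficients.

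## 1. Introduction

In many scheduling applications, the lengths of the jobs are chosen together with the schedule. Nip, Wang and Wang (2016) modeled this as *scheduling under linear constraints* (SLC): choose processing times from a polyhedron and assign the jobs to $m$ identical machines, so as to minimize the makespan. They classified the problem by the numbers of machines and inequalities. They obtained exact algorithms for several cases with few inequalities, a PTAS for fixed $m$, and a $(2-1/m)$-approximation in general. The model has since been carried over to bin packing (Wang and Nip, 2017) and two-machine shops (Nip and Wang, 2023).

The applications that motivated the model, however, have many inequalities. What distinguishes them is how the inequalities overlap. We record this in the *constraint graph*, where two constraints are adjacent if they share a job and bounds on single jobs are ignored.

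1. *Blending.* Each alloy has a limited supply, and each metal has a demand. There are more inequalities than jobs, but the constraint graph has only one vertex per metal.

2. *Advertising.* Each advertisement has a minimum and a maximum duration, and each customer has a few audience targets. A few further constraints may involve all customers. Deleting these splits the constraint graph into small components.

3. *Transportation.* Shipments are jobs, and each origin or destination contributes a constraint. The constraint graph is the transportation network itself.

With arbitrarily many machines, the guarantee of Nip et al. for these problems is a factor of about two. In contrast, the problem with given processing times has an EPTAS. We ask which constraint structures preserve an approximation scheme, and we answer this for every minor-closed class $\mathcal G$ of constraint graphs. Table 1 gives the results, with $L$ denoting the input length.

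| Class $\mathcal G$ | Algorithm | Lower bound |
|---|---|---|
| Excludes a path (treedepth $\le\tau$) | EPTAS, time $f(\tau,\epsilon)L^{O(\tau)}$ (§4) | No FPTAS unless P = NP (classical) |
| Contains all paths, excludes a planar graph (treewidth $\le w$) | PTAS, time $(L/\epsilon)^{O(w+1/\epsilon^2)}$ (§3) | No EPTAS unless FPT = W[1] (§5.1) |
| Contains all planar graphs | Ratio $2-1/m$ (Nip et al., 2016) | No ratio below $1.005$ unless P = NP (§5.2) |

*Table 1: Summary of results.*

In particular, there is an EPTAS for blending with a fixed number of metals and for transportation with a fixed number of origins. There is also one for advertising with any number of customers, provided that the numbers of targets per customer and of shared constraints are fixed.

The difficulty is that two things must be exact at once. The linear constraints must hold, although their coefficients may have either sign and exponential size. The number of jobs in each size class must also match the machines, since one surplus large job can cost a constant factor. For the EPTAS we cannot enumerate these numbers. We instead find a solution in which they are nearly right and have the right residues. We then remove the remaining error by copying pieces of a few other solutions.

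Section 2 states the classification and reduces scheduling to a selection problem. Sections 3 and 4 treat bounded treewidth and bounded treedepth. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Problem Description

**Definition 1.** An SLC instance consists of $m$ identical machines, $n$ jobs and a feasible rational system
$$b'\le Ax\le b'',\qquad l\le x\le u,$$
where $l\ge0$ and entries of $b',b'',u$ may be infinite. We seek a solution $x$ and a nonpreemptive schedule with processing times $x$ of minimum makespan. The *constraint graph* has the rows of $A$ as vertices. Two rows are adjacent if some variable has a nonzero coefficient in both. SLC$(\mathcal G)$ is the restriction to instances whose constraint graph lies in $\mathcal G$.

We may assume $m\le n$. A PTAS finds a $(1+\epsilon)$-approximate solution in polynomial time for each fixed $\epsilon$. It is an EPTAS if its time is $f(\epsilon)L^c$, with $f$ computable and $c$ independent of $\epsilon$. It is an FPTAS if its time is polynomial in $L$ and $1/\epsilon$.

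A *transportation instance* has a 0/1 matrix whose rows split into two groups, with at most one 1 per group in each column.

**Theorem 1.** *Let $\mathcal G$ be a minor-closed class of graphs.*

1. *If $\mathcal G$ excludes some path, then SLC$(\mathcal G)$ has an EPTAS.*
2. *If $\mathcal G$ contains all paths but excludes some planar graph, then SLC$(\mathcal G)$ has a PTAS, but no EPTAS unless FPT = W[1].*
3. *If $\mathcal G$ contains all planar graphs, then SLC$(\mathcal G)$ has no PTAS unless P = NP.*

*The lower bounds hold for transportation instances.*

A graph has *treedepth* at most $\tau$ if its vertices can be arranged in a rooted forest, with at most $\tau$ vertices on each root-to-leaf path, so that every edge joins a vertex to one of its ancestors. Depth-first search shows that excluding a path bounds the treedepth. Excluding a planar minor bounds the treewidth (Robertson and Seymour, 1986). For fixed treewidth or treedepth, an optimal decomposition can be found in linear time (Bodlaender, 1996; Reidl et al., 2014).

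The case with no rows and $l=u$ is $P||C_{\max}$. It is strongly NP-hard (Garey and Johnson, 1979), and it has a PTAS (Hochbaum and Shmoys, 1987) and an EPTAS (Alon et al., 1998). The closest earlier scheduling result is due to Jansen and Mastrolilli (2004). They gave PTASs for processing times that are chosen from intervals and linked by a single compression cost. We know of no earlier scheme for arbitrary $m$ that allows individual bounds and several general rows.

Structured constraints have also been studied in mathematical programming. Integer programs of bounded treedepth are tractable when the coefficients are small (Koutecký et al., 2018), but with large coefficients one row already encodes Subset Sum. Bienstock and Muñoz (2018) allow arbitrary coefficients under bounded treewidth, and Brinkop et al. (2026) allow large coefficients in programs with few rows or $n$-fold structure. In both works the output may violate the constraints.

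We work with the following reformulation.

**Definition 2.** A *selection problem* consists of a nonempty rational polytope $P=\{x\in\mathbb R^n: Ax=b,\ l\le x\le u\}$ and a finite list of *options* for each variable. An option is a closed rational interval with a *label* in $\mathbb Z^d\cap[-\Lambda,\Lambda]^d$. We tighten the bounds so that each is attained on $P$, and put $r_i=u_i-l_i$.

A *selection* picks one option per variable. It is *balanced* if its labels sum to $0$. It is *$\eta$-feasible* if some $x\in P$, called a *witness*, has each $x_i$ within distance $\eta r_i$ of the selected interval. Given a rational $\eta\in(0,1)$, the task is to find a balanced $\eta$-feasible selection and a witness. Failure may be reported only if no balanced $0$-feasible selection exists.

The next lemma uses the standard configuration rounding of Hochbaum and Shmoys (1987).

**Lemma 1.** *Let $\epsilon=1/q$ for an integer $q\ge2$. A $(1+\epsilon)(1+2\epsilon)$-approximate SLC solution can be obtained from $q+1$ selection problems with $d\le q^2$, $\Lambda=q$ and $\eta=\epsilon^2$. Each has $O(L)$ variables and at most $(q+1)^{q^2}$ options per variable. Its constraint graph is the original one with one vertex added.*

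**Proof.** Let $T_0$ be the least $t$ for which some feasible $x$ has $\max_i x_i\le t$ and $\sum_i x_i\le mt$. List scheduling gives $T_0\le\mathrm{OPT}\le2T_0$, and we may assume $T_0>0$. We try $T=(1+j\epsilon)T_0$ for $j=0,\dots,q$. One of these values lies in $[\mathrm{OPT},(1+\epsilon)\mathrm{OPT}]$.

Rescale so that $T=1$. Add the bounds $x_i\le1$ and the row $\sum_i x_i\le m$. Turn each row into an equation using its own slack variable, whose only option is its whole range with label $0$.

Index the label coordinates by $c=q+1,\dots,q^2$. Each job has the option $[0,\epsilon]$ with label $0$. For each $c$, it also has the option $[(c-1)\epsilon^2,c\epsilon^2]$, labeled by the $c$th unit vector. For each machine, add a variable that is fixed to $0$ and occurs in no row. Its options have interval $\{0\}$ and labels $-z$, for all integer vectors $z\ge0$ with $\sum_c cz_c\le q^2+q$. Such vectors satisfy $\sum_c z_c\le q$.

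In a schedule of makespan at most $1$, each machine has fewer than $q$ jobs longer than $\epsilon$. Rounding these up to multiples of $\epsilon^2$ yields a valid $z$ for each machine. This gives a balanced $0$-feasible selection.

Conversely, use the witness of a balanced $\epsilon^2$-feasible selection as the processing times. Assign the jobs with nonzero labels according to the selected vectors $z$. As $r_i\le1$ for jobs, every load is at most $(q^2+q)\epsilon^2+q\epsilon^2=1+2\epsilon$. The other jobs have length at most $2\epsilon$. Place each on a least loaded machine, whose load is at most $1$ because $\sum_i x_i\le m$. ∎

In Sections 3 and 4, $n$ and $L$ refer to the selection problem, except in statements about SLC.

## 3. Bounded Treewidth

A *layout* is a rooted binary tree whose leaves are the variables. We identify a node with the set $I$ of leaves below it. A row *crosses* $I$ if it has nonzero coefficients both inside and outside $I$. The *width* of the layout is the largest number of rows crossing a node.

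A tree decomposition of width $w$ gives a layout of width at most $w+1$. Indeed, the rows containing a variable form a clique, so we can attach the variable to a bag containing all of them. Make the tree binary by copying bags. Then delete branches without variables and suppress nodes with one child. A row crossing a node lies in the corresponding bag.

A *table* on a layout has finitely many *states* at each node, with just one at the root, and a set of *transitions*. A transition at an inner node is a triple of states, for the node and its two children. A transition at a leaf is a state together with an option. A *run* chooses one transition at each node, agreeing on the states. It determines a selection, and its *weight* is the sum of the selected labels.

Dynamic programming over partial sums on such trees goes back to Cunningham and Geelen (2007). To make it independent of the coefficients, we use *barycentric spanners* (Awerbuch and Kleinberg, 2008). Suppose that linear functions can be optimized in polynomial time over a rational polytope $E$. Then one can find in polynomial time a basis of $\operatorname{span}E$, consisting of points of $E$, in which every point of $E$ has coordinates in $[-2,2]$.

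**Lemma 2.** *Given a layout of width at most $w\ge1$, one can construct in time $(nw/\eta)^{O(w)}L^{O(1)}$ a table with two properties. Every $0$-feasible selection comes from a run. Every run gives an $\eta$-feasible selection, with a witness computable in polynomial time.*

**Proof.** Put $\delta=\eta/(6n^2)$. Let $\bar x$ be the average of $2n$ points of $P$ attaining the $2n$ bounds. Then $\bar x_i$ is at distance at least $r_i/(2n)$ from both $l_i$ and $u_i$.

Write $x_I$ for $x$ with its entries outside $I$ set to zero, and define
$$E_I=\{A(x-x')_I: x,x'\in P\}.$$
This polytope is symmetric about $0$. It has dimension at most $w$, because it vanishes on rows that do not cross $I$.

Take a barycentric spanner of $E_I$. The states at $I$ are the vectors whose coordinates in this basis are multiples of $\delta/w$ in $[-2,2]$. By symmetry and convexity, every point of $E_I$ lies in $s+\delta E_I$ for some state $s$. The only root state is $0$.

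At a node $I$ with children $I',I''$, allow the transition $(s,s',s'')$ if
$$s'+s''-s\in\delta(E_I+E_{I'}+E_{I''}).$$
Let $a_i$ be the $i$th column of $A$. At leaf $i$, allow a state $s$ with an option if some $y_i\in[l_i,u_i]$ in the option's interval satisfies
$$a_i(y_i-\bar x_i)-s\in\delta E_{\{i\}}.$$
Both conditions can be tested by linear programming. If $x$ witnesses a $0$-feasible selection, choose states $s_I$ with $A(x-\bar x)_I\in s_I+\delta E_I$. They form a run with that selection.

Conversely, take a run and its values $y_i$. Summing all its transition conditions cancels the states and gives $Ay-b\in2\delta\sum_I E_I$. Hence we can compute points $x^I,\tilde x^I\in P$ such that
$$z=2\delta\sum_I(x^I-\tilde x^I)_I$$
satisfies $A(y-z)=b$. Each variable belongs to at most $n$ nodes, so $|z_i|\le2n\delta r_i$.

Put $\mu=4n^2\delta<1$ and $x=(1-\mu)(y-z)+\mu\bar x$. Then $Ax=b$. Both $x_i-l_i$ and $u_i-x_i$ are at least $-2n\delta r_i+\mu r_i/(2n)=0$. Finally, $|x_i-y_i|\le(2n\delta+\mu)r_i\le\eta r_i$. ∎

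**Theorem 2.** *If the constraint graph has treewidth at most $w$ and a decomposition is given, SLC can be approximated within $1+\epsilon$ in time $(L/\epsilon)^{O(w+1/\epsilon^2)}$.*

**Proof.** Apply Lemmas 1 and 2. Working upward, compute for each state all weights of partial runs below it. There are at most $(2n\Lambda+1)^d$ possibilities. A run of weight $0$ solves the selection problem, and one exists whenever a balanced $0$-feasible selection does. Dividing $\epsilon$ by a constant gives the stated ratio. ∎

## 4. Bounded Treedepth

We now remove $d$ from the exponent of $n$. Fix a forest on the rows that witnesses treedepth at most $\tau\ge1$, and add a common root $o$. The rows containing any one variable lie on a single root-to-leaf path. Attach the variable as a leaf below the deepest of them, or below $o$ if there are none.

Call this tree $H$, and let $J_v$ be the set of variables in the subtree of a node $v$. Each row $\rho$ is supported on $J_\rho$. Joining the children of each node by a balanced binary tree gives a layout of width at most $\tau$ and height $O(\tau\log n)$.

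### 4.1. Finding a Dominant Run

We first write $0$ as a convex combination of run weights in which one coefficient is close to $1$. Polarity turns the signed labels into nonnegative costs. These can be rounded geometrically, as in multiobjective approximation (Papadimitriou and Yannakakis, 2000).

**Lemma 3.** *Suppose that a table has a run of weight $0$, and that its layout has at most $h$ nodes on each root-to-leaf path. For $\theta\in(0,1)$, one can find runs with weights $N_0,\dots,N_{d+1}$ and numbers $\theta_j\ge0$ such that*
$$N_0+\sum_{j=1}^{d+1}\theta_j(N_j-N_0)=0,\qquad \sum_{j=1}^{d+1}\theta_j\le\theta. \tag{1}$$
*The time is $\big(\frac{2dh}{\theta}\log\frac{2nd}{\theta}\big)^{O(d)}$ times a polynomial in the encoding length of the table.*

**Proof.** A *flow* assigns nonnegative values to the transitions, with total $1$ at the root. For every state of a nonroot node, the transitions using it at that node must have the same total as those using it at the parent. By repeatedly subtracting a run contained in the support, we can write any flow as a convex combination of runs. This is the formulation of Martin, Rardin and Campbell (1990).

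Using linear programming, delete each transition that is zero in all flows of weight $0$. Every run of weight $0$ survives. Some flow of weight $0$ is positive on all remaining transitions. Therefore $0$ lies in the relative interior of the convex hull $V$ of the remaining run weights. If $V=\{0\}$, we are done.

Otherwise, consider the polar
$$\Pi=\{\pi\in\operatorname{span}V:\pi\cdot N\le1\text{ for all }N\in V\}.$$
It is a polytope, and we can optimize over it by linear programming duality. Compute a barycentric spanner $\pi_1,\dots,\pi_{d'}$ of $\Pi$, where $d'\le d$.

For each $j$, we express $1-\pi_j\cdot N$ as a sum of nonnegative transition costs. First give each leaf transition the cost $-\pi_j\cdot(\text{its label})$, and let $\ell(s)$ be the least cost of a partial run below state $s$. Then subtract $\ell(s)$ from the cost of each leaf transition with state $s$. Give each inner transition $(s,s',s'')$ the cost $\ell(s')+\ell(s'')-\ell(s)$. Finally, add $1+\ell(\text{root})$ to the root transitions; this is nonnegative because $\pi_j\in\Pi$. All costs are now nonnegative, and along a run of weight $N$ they sum to $1-\pi_j\cdot N$.

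Put $\delta=\theta/(2d)$, $\alpha=\delta/(16n)$ and $\beta=\delta/(8h)$. Divide $[0,2]$ into the bucket $[0,\alpha]$ and geometric buckets of ratio $1+\beta$. Numbers $a,a'$ in one bucket satisfy $a\le(1+\beta)a'+\alpha$. Working upward, combine the stored partial runs and discard those with a cost above $2$. Store one partial run for each state and each $d'$-tuple of buckets. This takes the stated time.

Fix a run of weight $0$. All its costs equal $1$. Consider a subtree with $\nu$ nodes and height $g$, counted in nodes, and let $\psi_j^*$ be the costs of this run on the subtree. By induction on $g$, some stored partial run with the same state has costs $\psi_j$ satisfying
$$\psi_j\le(1+\beta)^g(\psi_j^*+\nu\alpha),\qquad \psi_j^*\le(1+\beta)^g(\psi_j+\nu\alpha).$$
Here $(1+\beta)^g\le1+\delta/4$ and $\nu\alpha\le\delta/8$, so the candidates used in the induction are never discarded. At the root we obtain a run whose costs all lie within $\delta$ of $1$. Let $N_0$ be its weight.

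We have $|\pi_j\cdot N_0|\le\delta$ for all $j$, and hence $|\pi\cdot N_0|\le\theta$ for all $\pi\in\Pi$. By polarity, $-N_0/\theta\in V$. Decomposing a flow and applying Carathéodory's theorem gives a convex combination $-N_0/\theta=\sum_{j=1}^{d+1}c_jN_j$ of run weights. Set $\theta_j=\theta c_j/(1+\theta)$. ∎

### 4.2. Three Auxiliary Lemmas

The first lemma normalizes a system without destroying its tree structure. Call a matrix *adapted* if each row $\rho$ is supported on $J_\rho$.

**Lemma 4.** *From any adapted rational matrix, one can compute in polynomial time an adapted matrix $B$ with the same kernel, whose rows have $\ell_1$-norm at most $1$, and such that*
$$\operatorname{dist}_\infty(t,\ker B)\le2^\tau\|Bt\|_\infty\qquad\text{for all }t.$$

**Proof.** Add to each row the linear combination of its original proper descendant rows that minimizes its $\ell_1$-norm. Scale the nonzero results to norm $1$. The transformation is triangular, so the span of the rows in each subtree is unchanged.

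By linear programming duality, each nonzero row $B_\rho$ has a vector $z^\rho$ supported on $J_\rho$ such that $\|z^\rho\|_\infty\le1$, $B_\rho z^\rho=1$, and all proper descendant rows vanish on $z^\rho$.

Process the depths from the bottom up. At each depth, subtract $(B_\rho t)z^\rho$ from the current $t$ for every nonzero row $\rho$ at that depth. These vectors have disjoint supports. The step makes these rows vanish on $t$ and does not affect deeper rows. If the initial residual is $e=\|Bt\|_\infty$ and the total movement so far is $a$, the step moves $t$ by at most $e+a$. The total movement is therefore at most $(2^\tau-1)e$. ∎

The second is a standard variant of the theorem of Beck and Fiala (1981).

**Lemma 5.** *Let the coordinates of a rational $p\in[0,1]^U$ be partitioned into classes with integer sums. Let $G$ be a rational matrix whose columns have $\ell_1$-norm at most $g>0$. One can find in polynomial time a vector $p'\in\{0,1\}^U$ with the same class sums and $\|G(p'-p)\|_\infty\le2g$.*

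**Proof.** Let $F\ne\emptyset$ be the set of currently fractional coordinates. At most $|F|/2$ classes meet $F$, and fewer than $|F|/2$ rows have $\ell_1$-norm above $2g$ on $F$. Keep these class sums and row values fixed, together with all integral coordinates. This imposes fewer than $|F|$ equations on $[0,1]^F$, so moving to a vertex makes another coordinate integral. Repeat. A row can change only after its norm on $F$ has dropped to at most $2g$, and then by at most $2g$ in total. ∎

**Lemma 6.** *For all $d$ and $\Gamma$ there is a computable positive integer $\Delta$ such that, for every $\mathcal V\subseteq\mathbb Z^d\cap[-\Gamma,\Gamma]^d$ with linear span $W$:*

1. *every integer vector outside $W$ has $\ell_\infty$-distance at least $1/\Delta$ from $W$;*
2. *every vector in $W\cap\Delta\mathbb Z^d$ is an integer combination of $\mathcal V$;*
3. *every integer combination $y$ of $\mathcal V$ can be written with integer coefficients of absolute value at most $\Delta\|y\|_\infty$.*

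**Proof.** Fix $\mathcal V$. A constant for the first property exists because $W$ is the kernel of an integer matrix. One for the second exists because the lattice generated by $\mathcal V$ has finite index in $W\cap\mathbb Z^d$. For the third, express a basis of this lattice in terms of $\mathcal V$, and note that coordinates in a basis are linear functions of $y$. These constants are computable. Take a common multiple over the finitely many sets $\mathcal V$. ∎

### 4.3. Patching Solutions Together

The following lemma is the core of the paper. Like the Shapley–Folkman lemma (Starr, 1969), it replaces a convex combination by a choice of one source for each component. Here, however, there are no exceptional components, and the label sum is preserved exactly.

**Lemma 7 (Patching).** *For all $\tau,d,\Lambda,\eta$ there are a computable $\theta\in(0,1)$ and a computable positive integer $M$ with the following property. Let $P$ have a constraint graph of treedepth at most $\tau$, and let $x^0,\dots,x^{d+1}\in P$. Let $\lambda_i^j\in\mathbb Z^d\cap[-\Lambda,\Lambda]^d$ and $N_j=\sum_i\lambda_i^j$. Suppose that $N_0\in M\mathbb Z^d$ and that (1) holds for some $\theta_j\ge0$. Then there are indices $j(i)\in\{0,\dots,d+1\}$ and a point $x\in P$ such that*
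$$\sum_i\lambda_i^{j(i)}=0,\qquad |x_i-x_i^{j(i)}|\le\eta r_i\quad\text{for all }i.$$
*For rational data, they can be found in polynomial time, up to a factor depending only on $\tau,d,\Lambda,\eta$.*

**Proof.** Put $K=d+1$ and
$$\theta=\frac{\eta}{2K\cdot100^{\tau+1}}.$$
Below, $j$ ranges over the indices in $\{1,\dots,K\}$ with $\theta_j>0$. Apply Lemma 4 to $A\operatorname{diag}(x^j-x^0)$ to obtain $B^j$. Since $x^j,x^0\in P$, we have $B^j\mathbf1=0$.

*Step 1: clusters of bounded size.* Let $\mathbf1_v$ be the indicator vector of $J_v$. If a row $\rho$ is not a proper ancestor of $v$, then $J_\rho$ is contained in $J_v$ or disjoint from it. In both cases $B^j_\rho\mathbf1_v=0$.

Call a node $v$ of $H$ a *head* if $\|B^j\mathbf1_v\|_1\le\theta$ for all $j$. The root is a head. For each $j$, the norms $\|B^j\mathbf1_v\|_1$ sum to at most $\tau$ over the children $v$ of any node. So each node has at most $K\tau/\theta$ children that are not heads.

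Assign each variable to its nearest ancestor that is a head, possibly itself. The variables assigned to $v$ form its *cluster* $C_v$, which may be empty. We have $|C_v|\le(K\tau/\theta)^{\tau+1}$. Thus the vectors
$$\gamma_v^j=\sum_{i\in C_v}(\lambda_i^j-\lambda_i^0)$$
have $\ell_\infty$-norm at most $\Gamma=\lceil2\Lambda(K\tau/\theta)^{\tau+1}\rceil$.

The *level* of a head is the number of heads among its proper ancestors. It lies in $\{0,\dots,\tau+1\}$. The *type* of a head consists of its level and its vectors $\gamma_v^j$. There are at most $Q=(\tau+2)(2\Gamma+1)^{dK}$ types. We regard each type $\kappa$ that occurs as a set of heads, and write $\gamma_\kappa^j$ for their common vectors. With $\alpha_{\kappa j}=\theta_j|\kappa|$, equation (1) becomes
$$-N_0=\sum_{\kappa,j}\alpha_{\kappa j}\gamma_\kappa^j. \tag{2}$$

*Step 2: integer multiplicities.* Take $\Delta$ from Lemma 6, and define
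$$R_0=\lceil Q/\theta\rceil,\qquad R_{a+1}=\lceil2\Delta QK\Gamma/\theta\rceil R_a,\qquad M=\Delta(QK\Gamma R_{QK}+1).$$
There are at most $QK$ numbers $\alpha_{\kappa j}$. So some interval $(R_a,R_{a+1}]$ with $0\le a\le QK$ contains none of them. Put $R=R_a$. Call a pair $(\kappa,j)$ *scarce* if $\alpha_{\kappa j}\le R$, and *plentiful* otherwise. The pairs of the root type are scarce. Every plentiful pair satisfies
$$\theta\alpha_{\kappa j}\ge2\Delta QK\Gamma R\ge2QR. \tag{3}$$

Let $\mathcal V$ consist of the vectors $\gamma_\kappa^j$ of the plentiful pairs, and let $W$ be its span. The scarce pairs contribute a vector of norm at most $QK\Gamma R<M/\Delta$ to (2). Hence the integer vector $-N_0/M$ is at distance less than $1/\Delta$ from $W$. By Lemma 6 it lies in $W$, and $-N_0$ is an integer combination of $\mathcal V$.

Subtracting $\sum_{\text{plentiful}}\lfloor\alpha_{\kappa j}\rfloor\gamma_\kappa^j$ from $-N_0$ leaves an integer combination of norm at most $QK\Gamma R$. The last part of Lemma 6 and (3) now give integers $n_{\kappa j}$ with
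$$-N_0=\sum_{\text{plentiful}}n_{\kappa j}\gamma_\kappa^j,\qquad |n_{\kappa j}-\alpha_{\kappa j}|\le1+\Delta QK\Gamma R\le\theta\alpha_{\kappa j}. \tag{4}$$

*Step 3: choosing the clusters.* We will copy exactly $n_{\kappa j}$ clusters of type $\kappa$ from $x^j$. For each $j$ we maintain values $p^j(v)\in\{0,\theta_j,1\}$ on the heads, initially all equal to $\theta_j$. Write $p^j(\kappa)=\sum_{v\in\kappa}p^j(v)$. Let $t^j\in\mathbb R^n$ be the vector that equals $p^j(v)$ on $C_v$.

We perform rounds $(s,j)$ in lexicographic order, for $s=1,\dots,\tau+1$. Round $(s,j)$ declares some heads of level $s$ *active*. For each active $v$, it sets $p^j$ to a common value, $0$ or $1$, on all heads in the subtree of $v$. Thus, during the rounds of level $s$, every $p^j$ is constant on the subtree of each head of level $s$. The values at smaller levels no longer change.

Put $\beta_s=50^s\theta$, so that $\beta_{\tau+1}\le1/16$. We maintain four invariants.

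- **(a)** No head has value $1$ for two different indices $j$.
- **(b)** If $(\kappa,j)$ is scarce, then $p^j(v)=\theta_j$ for all $v\in\kappa$.
- **(c)** After round $(s,j)$, each plentiful pair $(\kappa,j)$ of level $s$ has exactly $n_{\kappa j}$ heads $v\in\kappa$ with $p^j(v)=1$.
- **(d)** After round $(s,j)$, we have $\|B^jt^j\|_\infty\le\beta_s$, and $|p^j(\kappa)-\alpha_{\kappa j}|\le\beta_s\alpha_{\kappa j}$ for all types of level greater than $s$.

Initially (a) and (b) hold, and (d) holds with $s=0$. Consider round $(s,j)$.

For a head $v$ of level $s$, let $D(v,\kappa)$ count the heads of type $\kappa$ in its subtree, including $v$. For every type of level at least $s$, summing over these heads $v$ gives
$$\sum_vD(v,\kappa)=|\kappa|,\qquad \sum_vp^j(v)D(v,\kappa)=p^j(\kappa)\le2\alpha_{\kappa j}. \tag{5}$$
Call $v$ *big* if $D(v,\kappa)\ge\alpha_{\kappa j}/R$ for some such type. Call it *taken* if $p^{j'}(v)=1$ for some $j'\ne j$. The active heads are those that are neither big nor taken.

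Excluding taken heads preserves (a). If $(\kappa,j)$ is scarce and $D(v,\kappa)\ge1$, then $v$ is big. So (b) is preserved, and the type of every active head forms a plentiful pair with $j$.

Fix a plentiful pair $(\kappa,j)$ of level $s$, and abbreviate $\alpha=\alpha_{\kappa j}$. We show that few heads of $\kappa$ are inactive.

By (5), there are at most $QR/\theta_j$ big heads, and their $p^j$-values sum to at most $2QR$. By (3), these two quantities are at most $\theta|\kappa|$ and $\theta\alpha$, respectively.

For each $j'\ne j$, at most $2\alpha_{\kappa j'}$ heads of $\kappa$ have $p^{j'}=1$. This follows from (b), (c) and (4) if $j'<j$, and from (d) if $j'>j$. So $\kappa$ has at most $2\theta|\kappa|$ taken heads. By (a), their $p^j$-values are at most $\theta_j$ and sum to at most $2\theta\alpha$.

Let $a_\kappa$ be the number of active heads in $\kappa$, and let $\sigma$ be the sum of their $p^j$-values. We have shown that
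$$a_\kappa\ge(1-3\theta)|\kappa|,\qquad |\sigma-\alpha|\le(\beta_{s-1}+3\theta)\alpha.$$
Let $n'$ be $n_{\kappa j}$ minus the number of inactive heads in $\kappa$ with $p^j=1$. Those heads are big, so there are at most $\theta\alpha$ of them. Hence $|n'-\alpha|\le2\theta\alpha$, and
$$|\sigma-n'|\le\mu\alpha,\qquad\text{where }\mu=6\beta_{s-1}<1/100.$$

We first adjust the active values in $\kappa$ so that they sum to $n'$. If $\sigma\ge n'$, multiply them by $n'/\sigma$. Since $\sigma\ge\alpha/2$, each changes by at most $2\mu p^j(v)$. If $\sigma<n'$, add $\phi(1-p^j(v))$ to each, where $\phi=(n'-\sigma)/(a_\kappa-\sigma)$. In this case $\sigma\le2\theta|\kappa|$, so $a_\kappa-\sigma\ge|\kappa|/2$ and $\phi\le2\mu\theta_j$. In both cases, the values stay in $[0,1]$ and change by at most $2\mu\max\{p^j(v),\theta_j\}$.

Do this for all plentiful pairs $(\kappa,j)$ of level $s$, extending each new value over its subtree. The rows of $B^j$ have $\ell_1$-norm at most $1$, so each entry of $B^jt^j$ changes by at most $2\mu$. By (5), the sum $p^j(\kappa')$ of a deeper type changes by at most $6\mu\alpha_{\kappa'j}$.

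Next round the active values by Lemma 5, with the types as classes. The column of $G$ for an active head $v$ consists of $B^j\mathbf1_v$ and the numbers $D(v,\kappa')/\alpha_{\kappa'j}$ for all deeper types $\kappa'$. Since $v$ is a head and is not big, this column has $\ell_1$-norm at most $\theta+Q/R\le2\theta$.

The rounding establishes (c). It changes each entry of $B^jt^j$ by at most $4\theta$, and each deeper sum $p^j(\kappa')$ by at most $4\theta\alpha_{\kappa'j}$. As
$$\beta_{s-1}+6\mu+4\theta\le41\beta_{s-1}\le\beta_s,$$
invariant (d) holds as well.

*Step 4: restoring feasibility.* After the last round, let $S_j=\{i:t_i^j=1\}$. These sets are disjoint by (a). Put $j(i)=j$ for $i\in S_j$, and $j(i)=0$ for all other variables. By (b), (c) and (4),
$$\sum_i\lambda_i^{j(i)}=N_0+\sum_{\text{plentiful}}n_{\kappa j}\gamma_\kappa^j=0.$$

Put $\xi=2^{\tau+1}\beta_{\tau+1}=\eta/(2K)$. By (d) and Lemma 4, we can compute $z^j\in\ker B^j$ whose $\ell_\infty$-distance from the indicator of $S_j$ is at most $2^\tau\beta_{\tau+1}+\theta\le\xi$. Define
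$$\omega^j=\frac{z^j+\xi\mathbf1}{1+\eta},\qquad x_i=x_i^0+\sum_j\omega_i^j(x_i^j-x_i^0).$$
Each $\omega^j$ lies in $\ker B^j=\ker\big(A\operatorname{diag}(x^j-x^0)\big)$, so $Ax=b$.

Moreover, $\omega_i^j\ge0$ and $\sum_j\omega_i^j\le(1+2K\xi)/(1+\eta)=1$. Thus $x_i$ is a convex combination of $x_i^0,\dots,x_i^K$, and so $x\in P$. The coefficient of $x_i^{j(i)}$ in this combination is at least $1/(1+\eta)$, also when $j(i)=0$. Therefore $|x_i-x_i^{j(i)}|\le\eta r_i$.

Apart from computing the constants and the bounded corrections in (4), the construction uses polynomially many linear programs and elementary operations. ∎

### 4.4. The Approximation Scheme

**Algorithm 1** (Selection for bounded treedepth).

1. Take $\theta$ and $M$ from Lemma 7, with tolerance $\eta/2$.
2. Build the table of Lemma 2 on the layout obtained from $H$, with tolerance $\eta/2$.
3. Extend each state by the weight of the partial run modulo $M$, and require residue $0$ at the root.
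4. Apply Lemma 3 to the extended table. If it does not produce runs satisfying (1), report failure.
5. Compute witnesses $x^0,\dots,x^{d+1}$ for these runs. Apply Lemma 7 to the witnesses and the labels selected by the runs.
6. Give each variable $i$ its option in run $j(i)$. Return this selection and the point $x$.

**Theorem 3.** *If the constraint graph has treedepth at most $\tau\ge1$, SLC can be approximated within $1+\epsilon$ in time $f(\tau,\epsilon)L^{O(\tau)}$, for a computable function $f$.*

**Proof.** A balanced $0$-feasible selection gives a run of weight $0$ in the extended table, so Step 4 then succeeds. Every run of that table has weight in $M\mathbb Z^d$, so Lemma 7 applies. The output is balanced. Each $x_i$ is within $\eta r_i/2$ of $x_i^{j(i)}$, which is within $\eta r_i/2$ of the selected interval. Hence Algorithm 1 solves the selection problem.

Step 2 takes time $(n\tau/\eta)^{O(\tau)}L^{O(1)}$. Step 3 enlarges the table by a factor of at most $M^{2d}$. The layout has height $O(\tau\log n)$, so the additional factor in Lemma 3 is $(\log n)^{O(d)}$ times a function of the parameters. This is at most $n$ times another such function. Lemma 1 completes the proof. ∎

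## 5. Paths and Planar Graphs

### 5.1. Disjoint Paths

Along a path of equations, one decision can move arbitrarily many jobs in lockstep. This rules out an EPTAS.

**Theorem 4.** *Unless FPT = W[1], SLC has no EPTAS on transportation instances whose constraint graph is a disjoint union of paths.*

**Proof.** In Multicolored Clique, a graph on $\{1,\dots,\nu\}$ is properly colored with $h$ colors, and we seek a clique containing all colors. This is W[1]-hard with parameter $h$ (Fellows et al., 2009). We first use a standard encoding as a vector subset sum problem.

Take one coordinate for each color, each unordered pair of distinct colors, and each ordered pair of distinct colors. There are $D\le2h^2$ coordinates. The items are the vertices and edges, with the following nonzero entries:

- A vertex $v$ of color $i$ has $1$ at $i$, and $v$ at $(i,j)$ for every $j\ne i$.
- An edge $vv'$ with colors $i,j$ has $1$ at $\{i,j\}$, $\nu-v$ at $(i,j)$, and $\nu-v'$ at $(j,i)$.

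The target $N$ is $1$ on the first two kinds of coordinates and $\nu$ on the third. A set of items sums to $N$ exactly when it consists of the vertices and edges of a multicolored clique.

Let $z_s$ be the vector of item $s$, and put $Z=\sum_s z_s$. We may assume $N\le Z$. For $c\le D$, set $Z_{D+c}=Z_c$ and $N_{D+c}=Z_c-N_c$. Put $\gamma=1/(100D)$ and $p_c=0.35+2\gamma c$ for $c=1,\dots,2D$. Then $p_c+\gamma\le0.4$.

A *variable job of class $c$* has bounds $[p_c,p_c+\gamma]$. For each item $s$, form a list containing, for each $c\le D$, $z_{sc}$ pairs of a class $c$ job followed by a class $D+c$ job. Require any two consecutive jobs in the list to sum to $\gamma$ plus their lower bounds. These equations form a path. They say that, for some $t_s\in[0,1]$, the jobs of item $s$ have lengths
$$p_c+\gamma t_s\qquad\text{and}\qquad p_{D+c}+\gamma(1-t_s).$$

For each $c\le2D$, add $Z_c$ *fixed jobs of class $c$*. Of these, $N_c$ have length $1-p_c-\gamma$ and the rest have length $1-p_c$. Let $m$ be the number of fixed jobs, which is also the number of variable jobs. This is a transportation instance of polynomial size.

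If a set of items sums to $N$, let $t$ be its indicator. Exactly $N_c$ variable jobs of class $c$ then have length $p_c+\gamma$, and the others have length $p_c$. Pairing them with the fixed jobs gives makespan $1$.

Conversely, suppose that the makespan is at most $1+\gamma/3$. Fixed jobs have length at least $0.6$, and variable jobs have length at least $0.35$. So each machine holds one job of each kind. A variable job paired with a fixed job of a smaller class would give load at least $1+\gamma$. Since the class counts agree, every pair lies in a single class.

It follows that at most $N_c$ variable jobs of class $c$ are longer than $p_c+\gamma/3$. For $X=\{s:t_s\ge1/2\}$ and $c\le D$, this gives
$$\sum_{s\in X}z_{sc}\le N_c,\qquad \sum_{s\notin X}z_{sc}\le Z_c-N_c.$$
Thus the items in $X$ sum to $N$. An EPTAS with $\epsilon=\gamma/3$ would therefore solve Multicolored Clique in fixed-parameter time. ∎

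### 5.2. Planar Graphs

**Theorem 5.** *Unless P = NP, SLC has no polynomial-time approximation with ratio below $1.005$ on transportation instances with a planar constraint graph.*

**Proof.** Exact Cover by 3-Sets is NP-complete even when the incidence graph of the sets and elements is planar (Dyer and Frieze, 1986). Let $\mathcal S$ be such a family on $3q$ elements, each lying in some set.

Create a job $x_{Se}\in[90,91]$ for each $e\in S\in\mathcal S$, and a job $y_S\in[37,40]$ for each $S\in\mathcal S$. Impose
$$\sum_{S\ni e}(x_{Se}-90)=1\quad\text{for each }e,\qquad y_S+\sum_{e\in S}(x_{Se}-90)=40\quad\text{for each }S.$$
The constraint graph is the incidence graph. Add $q$ fixed jobs of length $63$ and $|\mathcal S|-q$ of length $60$. Let $m=4|\mathcal S|$.

Given an exact cover, set $x_{Se}=91$ for the chosen sets and $x_{Se}=90$ for the others. Pairing the jobs $y_S$ with the fixed jobs gives makespan $100$.

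Now suppose that the makespan is below $100.5$. The $m$ jobs of length at least $60$ occupy different machines. Each $y_S$ must share a machine with a fixed job, and no two of them fit on one such machine. Hence $q$ sets have $y_S<37.5$. For each of these sets, all three numbers $x_{Se}-90$ exceed $1/2$. The element equations force these $q$ sets to be disjoint, so they form an exact cover. ∎

**Proof of Theorem 1.** Excluding a path bounds the treedepth, so Theorem 3 gives part 1. Excluding a planar graph bounds the treewidth, and a minor-closed class containing all paths contains their disjoint unions. So Theorems 2 and 4 give part 2. Theorem 5 gives part 3. ∎

## 6. Conclusion

Under the usual complexity assumptions, long paths and planar graphs are the only obstructions, within minor-closed classes, to an EPTAS and a PTAS for SLC, respectively. Neither boundary moves when transportation constraints are replaced by constraints with arbitrary coefficients. By trying every $m$, the two schemes also apply to bin packing under linear constraints of bounded treedepth or treewidth. They use at most the optimal number of bins, with the capacity enlarged by a factor $1+\epsilon$.

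We have not optimized the running time in Theorem 3. The function $f$ is very large, and the degree of the polynomial grows with $\tau$. It would be useful to improve both. It also remains to be seen whether the same classification holds for uniformly related machines, where the number of relevant size classes is no longer bounded in terms of $\epsilon$.

## References

- Alon, N., Azar, Y., Woeginger, G. J., Yadid, T. (1998). Approximation schemes for scheduling on parallel machines. *Journal of Scheduling* 1.
- Awerbuch, B., Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* 74.
- Beck, J., Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics* 3.
- Bienstock, D., Muñoz, G. (2018). LP formulations for polynomial optimization problems. *SIAM Journal on Optimization* 28. arXiv:1501.00288.
- Bodlaender, H. L. (1996). A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing* 25.
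- Brinkop, H., Chen, H., Chen, L., Jansen, K., Zhang, G. (2026). Approximation algorithms for integer programming with resource augmentation. arXiv:2512.24302.
- Cunningham, W. H., Geelen, J. (2007). On integer programming and the branch-width of the constraint matrix. *IPCO 2007*.
- Dyer, M. E., Frieze, A. M. (1986). Planar 3DM is NP-complete. *Journal of Algorithms* 7.
- Fellows, M. R., Hermelin, D., Rosamond, F., Vialette, S. (2009). On the parameterized complexity of multiple-interval graph problems. *Theoretical Computer Science* 410.
- Garey, M. R., Johnson, D. S. (1979). *Computers and Intractability*. Freeman.
- Hochbaum, D. S., Shmoys, D. B. (1987). Using dual approximation algorithms for scheduling problems: theoretical and practical results. *Journal of the ACM* 34.
- Jansen, K., Mastrolilli, M. (2004). Approximation schemes for parallel machine scheduling problems with controllable processing times. *Computers & Operations Research* 31.
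- Koutecký, M., Levin, A., Onn, S. (2018). A parameterized strongly polynomial algorithm for block structured integer programs. *ICALP 2018*.
- Martin, R. K., Rardin, R. L., Campbell, B. A. (1990). Polyhedral characterization of discrete dynamic programming. *Operations Research* 38.
- Nip, K., Wang, Z. (2023). A complexity analysis and algorithms for two-machine shop scheduling problems under linear constraints. *Journal of Scheduling* 26.
- Nip, K., Wang, Z., Wang, Z. (2016). Scheduling under linear constraints. *European Journal of Operational Research* 253. arXiv:1510.08551.
- Papadimitriou, C. H., Yannakakis, M. (2000). On the approximability of trade-offs and optimal access of web sources. *FOCS 2000*.
- Reidl, F., Rossmanith, P., Sánchez Villaamil, F., Sikdar, S. (2014). A faster parameterized algorithm for treedepth. *ICALP 2014*.
- Robertson, N., Seymour, P. D. (1986). Graph minors. V. Excluding a planar graph. *Journal of Combinatorial Theory, Series B* 41.
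- Starr, R. M. (1969). Quasi-equilibria in markets with non-convex preferences. *Econometrica* 37.
- Wang, Z., Nip, K. (2017). Bin packing under linear constraints. *Journal of Combinatorial Optimization* 34.
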